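# The Critical Sample Size of Multi-Observation Inverse Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Observation Inverse Optimal Transport (M-IOT) estimates one cost from many noisy entropic plans, each with its own unknown marginals. We determine when many small samples are as informative as one large sample. For $d$-dimensional plans concentrated near a bi-Lipschitz map, with regularization $\gamma$, the unknown marginals cost $\Theta(\gamma^{-d/2})$ sample points per observation. The upper bound holds in every dimension, for all square-integrable perturbations of the cost, with no logarithmic factor. For $d\ge2$ the threshold is a phase transition. For smooth perturbations that move the transport map, increasing the sample size by a bounded factor across the threshold divides the optimal variance by a factor of order $1/\gamma$. A convex conditional likelihood attains the optimal variance, whereas M-IOT itself can be inconsistent.

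## 1. Introduction

Optimal transport predicts how two populations are matched when the cost of each match is known. Inverse Optimal Transport (IOT) starts from observed matches and estimates the cost, with applications to migration and marriage markets [7, 19]. The data are usually a finite sample of pairs, modelled as draws from an entropic plan with regularization $\gamma$.

Most statistical work on IOT concerns a single plan. Convex likelihood methods and their guarantees at fixed $\gamma$ are developed in [3, 7]. Sei and Yano [18] condition on the empirical marginals and show that little is lost as one sample grows. Peyré, Poon and Tron [16] characterize the cost perturbations that move the unregularized map, and study estimation as $\gamma\to0$. Bao, Li and Sun [4] recently introduced M-IOT, which fits one cost to $K$ plans with different marginals. They analyze the resulting convex program and observe that the recovery error tends to fall with $K$.

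The question behind this method remains open: can many small samples replace one large sample? Every observation brings two new unknown potentials, as in the problem of Neyman and Scott [15]. For small $\gamma$, each plan occupies about $\gamma^{-d/2}$ cells of width $\sqrt\gamma$. A sample with boundedly many pairs per cell leaves a positive fraction of these cells empty.

We answer the question for plans with Gaussian bounds around a bi-Lipschitz map (Assumption 4.1). Let each observation contain $N$ pairs on average, and put $\rho=N\gamma^{d/2}$. First, we identify the efficient information $I_N(H)$ of one observation in a cost direction $H$. Second, we compare it with the information $NV(H)$ available when all observations share their marginals. Our main result, Theorem 5.6, states that
$$(N-N_*)\,V(H)\le I_N(H)\le N\,V(H)\quad\text{for all }N\text{ and }H,\qquad N_*\asymp\gamma^{-d/2},$$
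where $N_*$ is the smallest number with this property. Third, for $d\geq 2$ and smooth directions that move the map, Theorem 6.1 shows that the optimal asymptotic variance has order
$$\frac1{KN\rho}\quad\text{if }\rho\le\rho_-,\qquad\qquad\frac{\gamma}{KN}\quad\text{if }\rho\ge\rho_+,$$
with thresholds independent of $\gamma$. The second rate also holds in finite samples.

Conditioning to remove incidental parameters is classical [2, 20]. The quantity $I_N$ is also a posterior variance in the geometric planted matching problem [8, 13], and it is analogous to the superfluid density in [17]. The main difficulty is the plane. Synchronization by averaging over paths [1, 11] requires $d\ge3$, while the planar problem is of Berezinskii–Kosterlitz–Thouless type [9]; see [10] for another statistical form of that transition. We compare Poisson flows with noisy phases and then remove the vortices scale by scale, in the spirit of the decoders in [5]. All higher dimensions follow by slicing into planes.

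## 2. Notations and Preliminaries

We write $a\oplus b$ for $(x,y)\mapsto a(x)+b(y)$ and call such functions *additive*. Constants in $\lesssim$ and $\asymp$ do not depend on $\gamma$, $N$ or $K$. In Sections 4 and 5 they depend only on $d$ and on the constant $\Lambda$ of Assumption 4.1.

An *$m$-loop* is a tuple $\mathbf z=(x_1,y_1,\dots,x_m,y_m)$. It carries two pairings of the same points, $e_k^+=(x_k,y_k)$ and $e_k^-=(x_k,y_{k+1})$, with indices modulo $m$. The *loop sum*
$$H(\mathbf z)=\sum_k\big(H(e_k^+)-H(e_k^-)\big)$$
vanishes for additive $H$.

Let $\eta$ be a Poisson process with finite intensity $\lambda$. For $g\in L^2(\lambda^m)$, let $U(g)$ be the sum of $g$ over ordered $m$-tuples of distinct points of $\eta$. We use three standard facts [14, Chapters 4, 12 and 18].

* **(P1)** For $G\in L^2$, $\;\mathbb E[U(g)G(\eta)]=\int g(e_1,\dots,e_m)\,\mathbb EG(\eta+\sum_k\delta_{e_k})\,d\lambda^m$.
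* **(P2)** $\operatorname{Var}U(g)\le c_m\sum_{\emptyset\ne B\subset\{1,\dots,m\}}\int g_B^2\,d\lambda^B$, where $g_B$ is obtained by integrating out the variables outside $B$.
* **(P3)** Every $\xi(\eta)\in L^2$ has an orthogonal expansion $\mathbb E\xi+\sum_{k\ge1}\mathcal W_k^\eta(f_k)$ with symmetric kernels. Here $\mathcal W_1^\eta(f)=\int f\,d(\eta-\lambda)$ and $\mathbb E\mathcal W^\eta_k(f)^2=k!\int f^2d\lambda^k$. If $\eta_0$ keeps each point of $\eta$ independently with probability $t$, then $\mathbb E[\mathcal W_k^{\eta_0}(f)\mid\eta]=t^k\mathcal W_k^\eta(f)$.

## 3. Problem Formulation

In this section we describe the sampling model and identify the best attainable accuracy.

### 3.1. The Sampling Model and the Bias of M-IOT

Let $\Omega,\Omega'\subset\mathbb R^d$ be compact. The observations $\hat X^1,\dots,\hat X^K$ are independent Poisson processes on $\Omega\times\Omega'$ with intensities
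$$NX^l=\exp\big((u^l\oplus v^l-C)/\gamma\big).$$
The probability density $X^l$ is the entropic plan for the cost $C$ and its own marginals. The convex objective of [4] is, up to scaling, the negative log-likelihood of the discrete version of this model.

For one observation with pairs $(x_i,y_i)_{i\le n}$, let $\mathcal F$ be generated by the empirical marginals $\sum_i\delta_{x_i}$ and $\sum_i\delta_{y_i}$. Given $\mathcal F$, a pairing $\pi$ has probability proportional to $\exp(-\sum_iC(x_i,y_{\pi(i)})/\gamma)$. The potentials cancel, which leads to the convex objective
$$\mathcal L(C)=\sum_{l=1}^K\log\sum_{\pi}\exp\Big(\frac1\gamma\sum_i\big[C(x^l_i,y^l_i)-C(x^l_i,y^l_{\pi(i)})\big]\Big).$$
Its gradient is an average over weighted permutations and can be approximated in randomized polynomial time [12].

**Remark 3.1.** Suppose every observation has two pairs, and let $\Delta$ be the loop sum of $C$ on them. The observation contributes $\log(1+e^{\Delta/\gamma})$ to $\mathcal L$. It contributes $\log(1+e^{\Delta/(2\gamma)})$ to the Kullback–Leibler objective of [4], evaluated on its empirical marginals. Over a linear family of costs, M-IOT therefore returns exactly twice the conditional estimate, and it converges to $2C$ whenever that estimate is consistent. This is the classical doubling of log odds ratios [6].

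### 3.2. The Information Bound

Fix a plan $X$ and one observation $\hat X$ with intensity $\lambda=NX$. For $H\in L^2(X)$, put $S(H)=\sum_iH(x_i,y_i)$ and
$$I_N(H)=\mathbb E\operatorname{Var}\big(S(H)\mid\mathcal F\big),\qquad V(H)=\inf_{a,b}\int(H-a\oplus b)^2\,dX,$$
where $a$ and $b$ are square integrable for the marginals. Both quadratic forms ignore additive functions, and $I_N\le NV$. When all observations share their potentials, the usual efficient information per observation for the cost $C+\theta H$ is $NV(H)/\gamma^2$. The next result gives its replacement when they do not. It is an instance of the theory in [2, 20].

**Proposition 3.2.** *Let $H$ be bounded, with $I_N(H)>0$. Let $\mathcal P_\delta$ consist of the models with intensities $NX\exp(a^l\oplus b^l-\theta H/\gamma)$, where $|\theta|,\|a^l\|_\infty,\|b^l\|_\infty\le\delta$. For every $t>0$,*
$$\lim_{\delta\to0}\liminf_{K\to\infty}\inf_{\hat\theta}\sup_{\mathcal P_\delta}\mathbb P\big(\sqrt K|\hat\theta-\theta|>t\big)=\mathbb P\big(|\mathcal N(0,\gamma^2/I_N(H))|>t\big).$$
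*The minimizer of $\theta\mapsto\mathcal L(C+\theta H)$ attains this value, also with $\limsup$ in place of $\liminf$.*

*Proof.* Write $S=S(H)$. At the true parameter, the first two derivatives of one term of $\mathcal L$ are $(S-\mathbb E[S|\mathcal F])/\gamma$ and $\operatorname{Var}(S|\mathcal F)/\gamma^2$. The third derivative is $O(n^3)$ everywhere. By Lyapunov's theorem and Chebyshev's inequality, $K^{-1/2}\mathcal L'(\theta\pm t/\sqrt K)$ is asymptotically $\mathcal N(\pm t\iota,\iota)$, uniformly on $\mathcal P_\delta$, where $\iota$ is the average expected second derivative. The likelihood ratio of each observation against the base model lies between $e^{\pm O(\delta)(1+n)}$. Hence $\iota\to I_N(H)/\gamma^2$ uniformly as $\delta\to0$, and convexity gives the upper bound.

For the lower bound, let $\Pi$ be uniform on a small ball of pairs $(a,b)$ of polynomials of degree at most $r$. Let $\mathcal G_r$ be generated by the corresponding statistics $S(a\oplus b)$. Draw the $(a^l,b^l)$ independently from $(1+\theta\psi)\Pi$, with $\psi$ bounded and centered. The resulting one-parameter model has a positive density, smooth in $\theta$, with logarithmic derivative $O(1+n)$. It is therefore differentiable in quadratic mean. Its score at zero is
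$$-S/\gamma+G_0+\mathbb E[\psi\mid\hat X],$$
where $G_0$ does not depend on $\psi$, and the last two terms are $\mathcal G_r$-measurable.

The variables $\mathbb E[\psi|\hat X]$ are dense among centered elements of $L^2(\mathcal G_r)$. Indeed, a centered $G$ orthogonal to all of them satisfies $\mathbb E[Ge^{S(a\oplus b)}]=0$ under the base model on an open set of $(a,b)$. Uniqueness of Laplace transforms gives $G=0$. Thus the infimum over $\psi$ of the Fisher information is $\gamma^{-2}\mathbb E\operatorname{Var}(S|\mathcal G_r)$, computed under the mixture.

Shrink the ball and then let $r\to\infty$. Since $\mathcal G_r\uparrow\mathcal F$, we obtain submodels with information at most $I_N(H)/\gamma^2+o(1)$. In a submodel with information $\iota$, the local asymptotic minimax risk is at least that of $\mathcal N(0,1/\iota)$ [21, Theorem 8.11]. The worst risk over $\mathcal P_\delta$ is at least the mixture risk. ∎

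Define the **critical sample size** $N_*$ of $X$ as the smallest $s\ge0$ such that $I_N(H)\ge(N-s)V(H)$ for all $N>0$ and $H\in L^2(X)$. Our lower bounds on $I_N$ use the following consequence of Cauchy–Schwarz, in which $\xi$ may involve extra randomization:
$$\mathbb E[\xi\mid\mathcal F]=0\quad\Longrightarrow\quad\big(\mathbb E[\xi S(H)]\big)^2\le I_N(H)\,\mathbb E\xi^2.\tag{3.1}$$

## 4. Information Loss for Small Samples

We impose the following condition from now on.

**Assumption 4.1.** We have $0<\gamma\le1$. There are $\Lambda$-bi-Lipschitz bijections $\Phi:[0,1]^d\to\Omega$ and $T:\Omega\to\Omega'$ such that
$$\Lambda^{-1}\gamma^{-d/2}e^{-\Lambda|y-Tx|^2/\gamma}\le X(x,y)\le\Lambda\gamma^{-d/2}e^{-|y-Tx|^2/(\Lambda\gamma)}.$$

**Remark 4.2.** Suppose $C-\varphi\oplus\psi\asymp|y-Tx|^2$ for Kantorovich potentials $\varphi,\psi$. This holds for the quadratic cost on a convex body when the Brenier potential has Hessian bounded above and below. Then every plan whose potentials differ from $\varphi,\psi$ by functions of oscillation $O(\gamma)$ satisfies the assumption.

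It also holds, with $T=\mathrm{id}$, for $C=|x-y|^2$ and any equal marginals $\mu\asymp1$ on a convex body. To see this, write $X=g(x)g(y)k(x,y)$ with $k=\gamma^{-d/2}e^{-C/\gamma}$. Then $gf=\mu$, where $f=\int k(\cdot,y)g(y)\,dy$. Let $x_0$ minimize $f$. For $|x-x_0|\le\sqrt\gamma$, Cauchy–Schwarz gives $f(x)^2\lesssim f(x_0)\|g\|_\infty\lesssim1$. Hence $g\gtrsim1$ on this ball, so $f(x_0)\gtrsim1$. It follows in turn that $g\lesssim1$, $f\lesssim1$ and $g\gtrsim1$ everywhere.

The forms $I_N$ and $V$ are invariant under separate changes of the variables $x$ and $y$. Put $L=\lceil\gamma^{-1/2}\rceil$, and parametrize $\Omega$ and $\Omega'$ by $\Phi(\cdot/L)$ and $T\Phi(\cdot/L)$. In these *lattice coordinates* both domains are $[0,L]^d$. Divide this cube into unit cells, indexed by lattice points, and let $[x]$ be the cell of $x$. For some $\beta=\beta(d,\Lambda)\ge1$,
$$\beta^{-1}\rho\,e^{-\beta D^2}\le\lambda(x,y)\le\beta\rho\,e^{-D^2/\beta},\qquad D=\big|[x]-[y]\big|_1,\tag{4.1}$$
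and $\rho L^d\asymp N$. In these coordinates, let $[H]$ be the best constant in
$$|H(x,y)-H(x,y')-H(x',y)+H(x',y')|\le[H]\,|x-x'|\,|y-y'|.$$

**Proposition 4.3.** *There is $\rho_->0$ such that $I_N(H)\lesssim[H]^2\rho^2L^d$ whenever $\rho\le\rho_-$.*

*Proof.* Resample the pairing from its conditional law, and let $S'$ be the new value of $S=S(H)$. The two pairings differ on disjoint loops. Exchanging them on one loop preserves their joint law and changes the sign of that loop sum. Hence
$$2I_N(H)=\mathbb E(S-S')^2=\mathbb E\sum_{\mathbf z}H(\mathbf z)^2.\tag{4.2}$$

We count loops as in [13]. Given the data, a specified tuple of pairs forms a loop with probability at most $\min(1,R)\le\sqrt R$, where $R=\prod_k\lambda(e_k^-)/\lambda(e_k^+)$. Indeed, undoing that loop is injective and divides the weight of a pairing by $R$. By (P1),
$$2I_N(H)\le\sum_{m\ge2}\int H(\mathbf z)^2\prod_{k=1}^m\sqrt{\lambda(e_k^+)\lambda(e_k^-)}\;d\mathbf z.$$

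Let $\ell$ be the total length of the $2m$ edges. Subtracting $H(x_1,\cdot)$ from $H$ shows that $|H(\mathbf z)|\le[H]\ell^2$. Use $\ell^4\le24e^\ell$ and (4.1), and integrate the points successively along the loop. The $m$-th term is at most $24[H]^2L^d(c\rho)^m$. Summing for $c\rho\le1/2$ proves the claim. ∎

## 5. The Critical Sample Size

In this section we prove the main theorem. We work in lattice coordinates.

### 5.1. Reduction to a Lattice Inequality

The first lemma shows that one sample size suffices.

**Lemma 5.1.** *If $0<\kappa\le1$ and $I_{N_0}(H)\ge\kappa N_0V(H)$ for all $H$, then $N_*\le N_0/\kappa$.*

*Proof.* Only $N>N_0$ needs an argument. Let $\mathcal H$ be the orthogonal complement of the additive functions in $L^2(X)$. We may take $H\in\mathcal H$. The bilinear form $I_{N_0}$ is bounded and coercive on $\mathcal H$. So there is $G\in\mathcal H$ with $I_{N_0}(G,f)=N_0\int Hf\,dX$ for all $f\in\mathcal H$, and hence for all $f\in L^2(X)$.

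At sample size $N_0$, put $\xi=S(G)-\mathbb E[S(G)|\mathcal F]$. Its first kernel in (P3) is $H$, and coercivity gives
$$\mathbb E\xi^2=N_0\int HG\,dX\le N_0V(H)/\kappa.$$

Obtain this sample by thinning a sample $\hat X$ of size $N$, with $t=N_0/N$. Put $\xi'=t^{-1}\mathbb E[\xi|\hat X]$. The discarded pairs are independent of the retained ones, so $\mathbb E[\xi'|\mathcal F]=0$ for the marginals of $\hat X$. In passing from $\xi$ to $\xi'$, the variance of the $k$-th term of (P3) is multiplied by $t^{k-2}$. Thus $\xi'=S(H)+\zeta$ with $\mathbb E\zeta^2\le\mathbb E\xi^2$, and
$$NV(H)-I_N(H)=\mathbb E\big(\mathbb E[S(H)|\mathcal F]\big)^2=\mathbb E\big(\mathbb E[\zeta|\mathcal F]\big)^2\le N_0V(H)/\kappa.\qquad∎$$

Loops of bounded length are controlled by the next estimate.

**Lemma 5.2.** *Let $Q$ be a measure on $m$-loops. Suppose that, for each sign and each nonempty $B\subset\{1,\dots,m\}$, its image under $(e_k^\pm)_{k\in B}$ is at most $A\lambda^B$. Then $\int H(\mathbf z)^2dQ\le4^{m+1}c_mA\,I_N(H)$.*

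*Proof.* Let $E=\int H(\mathbf z)^2dQ$, which is finite by the case $|B|=1$. Let $g^\pm$ be the density, relative to $\lambda^m$, of the image of $H(\mathbf z)Q(d\mathbf z)$ under $(e_k^\pm)_k$. Conditional Jensen's inequality gives $\int(g_B^\pm)^2d\lambda^B\le AE$.

Put $\xi=U(g^+)-U(g^-)$. The two pairings have the same marginals, so (P1) gives $\mathbb E[\xi|\mathcal F]=0$ and $\mathbb E[\xi S(H)]=E$. By (P2), $\mathbb E\xi^2\le4^{m+1}c_mAE$. Now apply (3.1). ∎

Subtract from $H$ its average over $y\in[x]$, and then subtract from the result its average over $x\in[y]$. These are additive changes, after which
$$\int_{[x]}H(x,y)\,dy=0,\qquad\int_{[y]}H(x,y)\,dx=0.\tag{5.1}$$
For cells $p,q$, let $\omega(p,q)=\int_{p\times q}H\,dx\,dy$. For adjacent cells, put
$$\alpha(p,q)=\tfrac12\big(\omega(p,q)-\omega(q,p)\big).$$
Let $\mathcal D$ be the space of lattice gradients $\phi(q)-\phi(p)$. Norms of such antisymmetric fields are Euclidean, with one orientation chosen for each edge.

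**Lemma 5.3.** *For fixed $\rho$, and with a constant that may depend on it,*
$$NV(H)\lesssim I_N(H)+\operatorname{dist}(\alpha,\mathcal D)^2.$$

*Proof.* Enlarge $\beta$ to absorb $\rho$ in (4.1). Let $M\ge8\beta^2$ be an integer. For each pair of cells fix a lattice geodesic. Given $(x,y)$ at cell distance $D$, let $p_k$ be the vertex number $\lfloor kD/M\rfloor$ on the geodesic from $[x]$ to $[y]$, for $0\le k\le M$. Let $Q$ be the measure on loops
$$(x,y,x_0,y_0,\dots,x_M,y_M)$$
in which $(x,y)$ has measure $\lambda$ and the $(x_k,y_k)$ are independent and uniform on $p_k\times p_k$.

We check the hypothesis of Lemma 5.2. For a set of positive edges containing $(x,y)$, the density is at most $\beta^{M+1}\lambda^B$. Any other set consists of edges of cell length at most $D/M+1$. On it,
$$\lambda^B\ge\beta^{-M-2}e^{-\beta(M+2)(D/M+1)^2}\ge c_Me^{-D^2/(2\beta)}.$$
Each pair of end cells contributes a density at most $\beta e^{-D^2/\beta}$. At most $(2D+1)^{2d}$ geodesics of length $D$ pass through a given cell. Summing over $D$ verifies the hypothesis.

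Average the loop sum over the auxiliary points. By (5.1) and Jensen's inequality,
$$\int\Big(H(x,y)-\sum_{k<M}\omega(p_k,p_{k+1})\Big)^2d\lambda\le c'_MI_N(H).$$
Let $h(p,q)$ be the $\lambda$-measure of the pairs $(x,y)$ that use the step $(p,q)$. Since $\omega(p,p)=0$,
$$\int H^2d\lambda\le2c'_MI_N(H)+2M\sum_{p\ne q}h(p,q)\,\omega(p,q)^2.$$

A step of length $s=|p-q|_1$ requires $D>(s-1)M$. Thus, with $c$ independent of $M$,
$$h(p,q)\le c\,e^{-(s-1)^2M^2/(2\beta)},\qquad\omega(p,q)^2\le\beta e^{\beta s^2}\int_{p\times q}H^2d\lambda.$$
For a sufficiently large fixed $M$, the terms with $s\ge2$ total at most $\frac12\int H^2d\lambda$. Consequently,
$$\int H^2d\lambda\lesssim I_N(H)+\sum_{|p-q|_1=1}\omega(p,q)^2.$$

Next apply Lemma 5.2 to Lebesgue measure on the 2-loops in $(p\times p)\times(q\times q)$, summed over adjacent cells. Averaging gives $\sum(\omega(p,q)+\omega(q,p))^2\lesssim I_N(H)$. Hence $\int H^2d\lambda\lesssim I_N(H)+\|\alpha\|^2$.

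Finally, replacing $H$ by $H-\phi([y])+\phi([x])$ preserves (5.1), $I_N$ and $V$, and subtracts a gradient from $\alpha$. Minimizing over $\phi$ finishes the proof. ∎

### 5.2. Comparison with Noisy Phases

It remains to bound $\operatorname{dist}(\alpha,\mathcal D)$, which involves loops of every size. We transfer test functions from a model of noisy phases. Let $\mathcal E$ be the edge set of a subgraph of the cell lattice, and let $Z\in\mathbb R^{\mathcal E}$ have independent $\mathcal N(0,\sigma^2)$ entries.

Suppose $\rho\ge\beta e^\beta\tau$. For adjacent cells $p,q$, retain each observed pair in $p\times q$ with probability $\tau/\lambda(x,y)$. The retained counts $n_{pq}$ are independent Poisson variables of mean $\tau$.

**Lemma 5.4.** *For every $\sigma>0$ there is $\tau=\tau(\sigma)$ with the following property. Let $F:\mathbb R^{\mathcal E}\to\mathbb R$ be bounded, measurable, odd, 1-periodic in each coordinate, and invariant under adding gradients. Then some function $\xi$ of the counts along $\mathcal E$ satisfies*
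$$\mathbb E[\xi|\mathcal F]=0,\qquad\mathbb E\xi^2\le\mathbb EF(Z)^2,\qquad\mathbb E[\xi S(H)]=\frac1{2\pi}\frac d{dt}\Big|_{t=0}\mathbb EF(Z+t\alpha).$$

*Proof.* Write $(n)_j$ for the falling factorial. On an oriented edge $(p,q)$, set
$$u_j=(n_{pq})_j/\tau^j,\qquad u_{-j}=(n_{qp})_j/\tau^j\qquad(j\ge0).$$
Then $u_0=1$ and $\mathbb Eu_j=1$. Moreover, for $j\geq0$,
$$\mathbb Eu_{\pm j}^2=\sum_r\binom jr^2r!\,\tau^{-r}\le e^{j^2/\tau}.$$
For an integer field $J$, put $U_J=\prod_eu_{J_e}$, with each factor using the counts on its own edge.

By (P1), weighting by $U_J$ amounts to adding $J(p,q)$ independent uniform pairs in $p\times q$ whenever $J(p,q)>0$. Suppose $J$ has zero divergence. Then $J$ and $-J$ add the same numbers of $x$-points and of $y$-points to each cell. Therefore
$$\mathbb E[U_J-U_{-J}\mid\mathcal F]=0,\qquad\mathbb E[(U_J-U_{-J})S(H)]=2\langle J,\alpha\rangle.\tag{5.2}$$

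The Fourier coefficients $\hat F(J)$ are odd, purely imaginary, and supported on fields with zero divergence. With $s=4\pi^2\sigma^2$, define
$$\xi=i\sum_J\hat F(J)\,e^{-s\|J\|^2/2}\,U_J.$$
The series converges absolutely in $L^2$ if $\tau>1/s$. We have
$$\mathbb EF(Z+t\alpha)=\sum_J\hat F(J)e^{-s\|J\|^2/2}e^{2\pi it\langle J,\alpha\rangle},$$
so (5.2) gives the first and third assertions.

For the second, put $g_j=e^{sj^2/2}e^{2\pi ijZ_e}$, so that $\mathbb Eg_j=1$. Let $\vartheta>0$ be the minimum of the density of $Z_e$ modulo one. For finitely supported complex coefficients $z_j$, Parseval's identity gives
$$\operatorname{Var}\sum_jz_jg_j\ge\vartheta\sum_{j\ne0}|z_j|^2e^{sj^2}.$$
The triangle inequality and Cauchy–Schwarz give
$$\operatorname{Var}\sum_jz_ju_j\le\Big(\sum_{j\ne0}|z_j|^2e^{sj^2}\Big)\sum_{j\ne0}e^{-sj^2}\big(e^{j^2/\tau}-1\big).$$
The last sum tends to zero as $\tau\to\infty$. Choose $\tau$ so that it is at most $\vartheta$.

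The two linear combinations have equal means. Hence the Gram matrix of $(u_j)$ is at most that of $(g_j)$ in the positive semidefinite order. This order is preserved by tensor powers of positive semidefinite matrices. Applying it to the partial sums of $\xi$, and passing to the limit in $L^2$, gives $\mathbb E\xi^2\le\mathbb EF(Z)^2$. ∎

We now construct $F$ on an $L\times L$ planar grid. The operator $\operatorname{curl}$ sums an edge field around each face. Its kernel is the space of gradients, so the range of $\operatorname{curl}^*$ is their orthogonal complement. Let $W$ be the representative of $Z$ modulo one in $[-\frac12,\frac12]^{\mathcal E}$.

**Lemma 5.5.** *There is an absolute constant $\sigma\in(0,1/100)$ such that, for every $L$, some bounded odd edge field $w=w(W)$ has the following properties.*

1. *Almost surely, $\operatorname{curl}(W+w)$ is a function of $\operatorname{curl}W$ modulo one.*
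2. *$\mathbb E\langle f,w\rangle^2\le\sigma^4\|f\|^2$ for all $f\in\mathbb R^{\mathcal E}$.*

*Proof.* See Appendix A. ∎

### 5.3. The Main Theorem

**Theorem 5.6.** *For every $d\ge1$ and $\Lambda\geq1$ there are $c_1,c_2>0$ such that every plan satisfying Assumption 4.1 has*
$$c_1\gamma^{-d/2}\le N_*\le c_2\gamma^{-d/2}.$$
*In particular, $(1-c_2/\rho)NV(H)\le I_N(H)\le NV(H)$ for all $N>0$ and $H\in L^2(X)$.*

*Proof.* Fix $\sigma$ from Lemma 5.5 and $\tau$ from Lemma 5.4. In Steps 1–3 take $\rho=\beta e^\beta\tau$.

**Step 1: Coordinate planes.** Let $P$ be a two-dimensional coordinate plane of the cell lattice. Let $f_P=\operatorname{curl}^*g$ be the projection of $\alpha|_P$ onto the orthogonal complement of the gradients on $P$. The function
$$F=\langle g,\operatorname{curl}(W+w)\rangle=\langle f_P,W+w\rangle$$
satisfies the hypotheses of Lemma 5.4, and $\mathbb EF^2\le4\sigma^2\|f_P\|^2$.

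Since $\sigma<1/100$, we have $\mathbb E[W_eZ_e]\ge\frac34\sigma^2$. Invariance under gradients and differentiation of the Gaussian density give
$$\frac d{dt}\Big|_{t=0}\mathbb EF(Z+t\alpha)=\sigma^{-2}\,\mathbb E\big[F\langle f_P,Z\rangle\big]\ge\big(\tfrac34-\sigma\big)\|f_P\|^2\ge\tfrac12\|f_P\|^2.$$
Lemma 5.4 thus provides $\xi_P$ with $\mathbb E[\xi_PS(H)]\ge\|f_P\|^2/(4\pi)$ and $\mathbb E\xi_P^2\le4\sigma^2\|f_P\|^2$.

For parallel planes these variables are independent and centered. Applying (3.1) to their sum yields, for each family of parallel planes,
$$\sum_P\|f_P\|^2\le64\pi^2\sigma^2I_N(H)\le I_N(H).\tag{5.3}$$

**Step 2: Assembling the planes.** Take orthonormal singular bases for the difference operator on a path with $L$ vertices. Write $\nabla a_k=s_kb_k$, where $s_0=0$ and $s_k>0$ for $k\ge1$.

Expand the $i$-th component of $\alpha$ using $b_{k_i}$ in direction $i$ and $a_{k_j}$ in the other directions. Denote its coefficients by $\hat\alpha_i(k)$, with value zero when $k_i=0$. Gradients are exactly the fields with $\hat\alpha_i(k)=s_{k_i}\hat\phi(k)$. Lagrange's identity gives
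$$\operatorname{dist}(\alpha,\mathcal D)^2=\sum_{i<j}\sum_{k\ne0}\frac{\big(s_{k_i}\hat\alpha_j(k)-s_{k_j}\hat\alpha_i(k)\big)^2}{s_{k_1}^2+\dots+s_{k_d}^2}.$$
Replace the denominator by $s_{k_i}^2+s_{k_j}^2$, omitting the terms with $k_i=k_j=0$, which vanish. The inner sum can only increase. It becomes $\sum_P\|f_P\|^2$ over the $(i,j)$-planes. By (5.3),
$$\operatorname{dist}(\alpha,\mathcal D)^2\le\binom d2I_N(H).$$
For $d=1$ this is also true, because every edge field is a gradient.

**Step 3: The upper bound.** Lemma 5.3 now gives $NV(H)\lesssim I_N(H)$ for all $H$, at a sample size $N\asymp\gamma^{-d/2}$. Lemma 5.1 gives $N_*\lesssim\gamma^{-d/2}$.

**Step 4: The lower bound.** Let $H$ be the product of the first coordinates of $x$ and $y$, so $[H]=1$. On each diagonal pair of cells its squared Lebesgue distance from the additive functions is $1/144$. Hence $NV(H)\gtrsim\rho L^d$. By Proposition 4.3, $I_N(H)\le\frac12NV(H)$ when $\rho$ is a sufficiently small constant. For this $N$, the definition of $N_*$ forces $N_*\ge N/2$. ∎

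## 6. The Phase Transition

We return to the original coordinates. Fix $d\ge2$, the domains, $H\in C^2(\mathbb R^{2d})$ and $\kappa>0$. Constants may now also depend on these data.

Call $H$ *$\kappa$-rotational* for $X$ if some flat two-dimensional disc has its $\kappa$-neighborhood in $\Omega$, and its boundary $\Gamma$ satisfies
$$\Big|\oint_\Gamma\nabla_xH(x,Tx)\cdot dx\Big|\ge\kappa.$$
This is a quantitative way of saying that $\nabla_xH(x,Tx)$ is not a gradient. In the smooth setting of [16], the non-gradient directions are those that move the unregularized map to first order.

**Theorem 6.1.** *There are $\gamma_0,\rho_-,\rho_+>0$ such that, if Assumption 4.1 holds, $\gamma\le\gamma_0$ and $H$ is $\kappa$-rotational, then $V(H)\asymp\gamma$ and*
$$I_N(H)\asymp\begin{cases}N\rho\gamma^2,&\rho\le\rho_-,\\ N\gamma,&\rho\ge\rho_+.\end{cases}$$

*Proof.* **Step 1: The size of $V$.** The function $\bar H=H(x,y)-H(x,Tx)$ satisfies $|\bar H|\lesssim|y-Tx|$. Hence $V(H)\lesssim\gamma$.

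For the reverse bound, choose $L$ equally spaced points $z_k$ on $\Gamma$. Let $t,t'$ be independent and uniform in the balls of radii $\delta$ and $\sqrt\gamma$. Put $x_k=z_k+t$ and $y_k=T(x_k+t')$. The loop sum differs from the circulation along $\Gamma$ by $O(\delta+\sqrt\gamma)$. It therefore has modulus at least $\kappa/2$ for a small fixed $\delta$ and small $\gamma$. Each of the $2L$ edges has density $\lesssim X$. By Cauchy–Schwarz, for all $a,b$,
$$\kappa^2/4\lesssim L^2\int(H-a\oplus b)^2dX.$$
Thus $V(H)\gtrsim\gamma$. Theorem 5.6 gives the case $\rho\ge\rho_+:=2c_2$.

**Step 2: Small samples.** In lattice coordinates $[H]\lesssim\gamma$, so Proposition 4.3 gives the upper bound.

By Stokes' theorem for Lipschitz fields, the mixed Hessian $\nabla_x\nabla_yH(x,Tx)$ has norm $\gtrsim1$ somewhere on the disc. By continuity, the same holds on $\gtrsim L^d$ cells. Take $\rho_-\le1$, and apply Lemma 5.2 to $\rho^2$ times lattice Lebesgue measure on $\bigcup_p(p\times p)^2$. Its hypothesis holds with $A\lesssim1$.

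On each cell, in the original coordinates,
$$H(\mathbf z)=(x_1-x_2)^\top\nabla_x\nabla_yH\,(y_1-y_2)+o(\gamma)$$
uniformly, with the Hessian evaluated at a fixed point of the cell pair. The four points are independent, with densities $\lesssim\gamma^{-d/2}$. The two differences therefore have covariance matrices bounded below by a constant times $\gamma$. Hence $I_N(H)\gtrsim\rho^2L^d\gamma^2\asymp N\rho\gamma^2$. ∎

Together with Proposition 3.2, this gives the variances stated in the introduction. Above the threshold we also obtain a bound valid for every $K$.

**Corollary 6.2.** *Let the true cost be $C+\theta H$. Suppose every $X^l$ satisfies the hypotheses of Theorem 6.1 with the same constants, and $\rho\ge\rho_+$. For every $t>0$, with probability at least*
$$1-2\exp\big(-cK\min\{1,Nt^2/\gamma\}\big),$$
*the conditional objective has a minimizer along this line, and every minimizer is within $t$ of $\theta$.*

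*Proof.* Consider one observation, with $S,S'$ as in (4.2). Then $\mathbb E(S-S')^2\gtrsim N\gamma$. Replacing $H$ by $\bar H$ and using the fourth central moment of a Poisson sum gives
$$\mathbb E(S-S')^4\le16\Big[3\Big(\int\bar H^2d\lambda\Big)^2+\int\bar H^4d\lambda\Big]\lesssim(N\gamma)^2.\tag{6.1}$$
By the Paley–Zygmund inequality, $|S-S'|\gtrsim\sqrt{N\gamma}$ with probability $\gtrsim1$.

Let $R,R'$ be the conditional likelihood ratios of $\theta+t$ against $\theta$ at the two pairings. Since $|\log R-\log R'|=t|S-S'|/\gamma$,
$$1-\mathbb E\sqrt R=\tfrac12\mathbb E(\sqrt R-1)^2\gtrsim\min\{1,Nt^2/\gamma\}.$$
The probability that the objective at $\theta+t$ does not exceed its value at $\theta$ is at most $\prod_l\mathbb E\sqrt{R_l}$. The same holds for $\theta-t$. Convexity completes the proof. ∎

The transition is visible in the posterior pairing itself, even in the plane.

**Corollary 6.3.** *Let $d=2$ and suppose Assumption 4.1 holds. If $\rho$ exceeds a constant and $\gamma$ is small, then with probability $\gtrsim1$ the true pairing and a conditional resample differ on a loop of diameter $\gtrsim1$.*

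*Proof.* Change coordinates so that $\Omega=\Omega'=[0,1]^2$ and $T=\mathrm{id}$. The direction $H=\det(x,y)$ is rotational, so the sum in (4.2) has mean $\gtrsim N\gamma$.

Cover $\Omega$ with bounded overlap by squares $B$ of side $2\delta$ and center $z_B$, so that every set of diameter at most $\delta$ lies in one of them. Put $H_B=\det(x-z_B,y-z_B)\mathbf 1_{B\times B}$. On loops in $B$ it has the same sums as $H$, and $|H_B|\lesssim\delta|x-y|$. Loops of diameter at most $\delta$ therefore contribute at most $2\sum_BI_N(H_B)\lesssim\delta^2N\gamma$.

For small fixed $\delta$, the remaining loops contribute $\gtrsim N\gamma$. By the sign symmetry and (6.1),
$$\mathbb E\Big(\sum_{\mathbf z}H(\mathbf z)^2\Big)^2\le\mathbb E(S-S')^4\lesssim(N\gamma)^2.$$
Cauchy–Schwarz proves the claim. ∎

## 7. Conclusion and Future Work

We have shown that unknown marginals cost on the order of $\gamma^{-d/2}$ pairs per observation. Well above this size, pooling by conditional likelihood retains nearly all the information about every cost direction. Well below it, for $d\geq2$, only a fraction of order $\rho\gamma$ survives in rotational directions.

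Several questions remain. Our constants are far from practical, and we do not show that $\rho_-$ and $\rho_+$ can be replaced by a single critical value. The statistical lower bound is asymptotic in $K$. Assumption 4.1 is verified for the classes in Remark 4.2, and it would be useful to derive it from smoothness of arbitrary marginals.

## Appendix A. Auxiliary Proof for the Planar Estimate

*Proof of Lemma 5.5.* Identify the faces with a square $\mathcal S\subset\mathbb Z^2$, and locate edges at their midpoints. Distances are in the maximum norm. A random field is *$R$-local* if its value at each site depends only on the $W_e$ within distance $R$.

We call the values of an integer face field *charges*. A unit charge can be moved to another face, or out of $\mathcal S$, by adding the curl of a field with values $\pm1$ along a dual path. We fix a shortest path for each move. The word "first" refers to a fixed ordering.

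Put $R_0=\lceil1/\sigma\rceil$ and $R_{j+1}=R_j^{60}$. All estimates below hold, uniformly in $j$ and $L$, once $\sigma$ is below an absolute constant. We construct integer fields $n_j$ on faces and $w_j$ on edges, all odd functions of $W$, such that:

* **(a)** $Y_j=\operatorname{curl}(W+w_0+\dots+w_j)+n_j$ is a function of $\operatorname{curl}W$ modulo one;
* **(b)** $n_j$ and $w_j$ are $R_j$-local and bounded by $R_j$;
* **(c)** $\mathbb P(n_j(z)\ne0)\le R_j^{-1000}$ and $\mathbb P(w_j(e)\ne0)\le R_j^{-12}$ at every site.

Let $w_0=0$, and let $Y_0$ be the representative of $\operatorname{curl}W$ in $(-\frac12,\frac12)$, ignoring ties, which have probability zero. The entries of $W$ are independent and symmetric, with $|W_e|\le|Z_e|$. Hence
$$\mathbb Ee^{t\langle f,W\rangle}\le e^{\sigma^2t^2\|f\|^2/2}.$$
It follows that $\mathbb P(n_0(z)\ne0)\le2e^{-1/(32\sigma^2)}$, and (a)–(c) hold for $j=0$. Assume they hold up to $j$, and write $R=R_j$. A face is *charged* if $n_j$ is nonzero there.

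**Step 1: Tests with small noise.** For a finite set $B$ of faces, define
$$\chi_B^{s,t}(z)=\min\Big\{1,\frac{\log_+(t/\operatorname{dist}(z,B))}{\log(t/s)}\Big\}.$$
This equals one within distance $s$ of $B$ and vanishes beyond distance $t$. Put $r_i=R^{5+i/10^4}$ for $0\le i\le10^4$. We use two kinds of tests.

* A *detection test* has $|B|=1$ and $(s,t)=(r_i,r_{i+1})$.
* A *measurement test* has $|B|\le100$, $\operatorname{diam}B\le R^{12}$ and $(s,t)=(R^{10},R^{11})$.

A test not supported in $\mathcal S$ is replaced by zero. Each nonzero test is $(1/s)$-Lipschitz. Summing its squared increments over annuli shows that $f=\operatorname{curl}^*\chi$ satisfies
$$\|f\|_\infty\le R^{-5},\qquad\|f\|^2\le c/\log R,$$
with an absolute constant $c$. Moreover,
$$\langle\chi,Y_j\rangle=\langle\chi,n_j\rangle+\varepsilon_\chi,\qquad\varepsilon_\chi=\langle f,W+w_1+\dots+w_j\rangle.$$

For $1\le i\le j$, the variables $w_i(e)$ are centered by oddness and have variance at most $R_i^{-10}$. By locality, they split into at most $R_i^3$ classes, each consisting of independent variables. Apply Hölder's inequality over the classes and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives
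$$\mathbb Ee^{t\langle f,w_i\rangle}\le e^{t^2R_i^{-7}\|f\|^2}\qquad(|t|\le R).$$
Apply Hölder's inequality again, with exponent $2$ for $W$ and $2^{i+1}$ for $w_i$. We obtain
$$\mathbb Ee^{t\varepsilon_\chi}\le e^{2\sigma^2t^2\|f\|^2}\qquad(|t|\le\sqrt R).$$
Taking $t=\pm10^7\log R$ gives $\mathbb P(|\varepsilon_\chi|>1/8)\le R^{-10^6}$.

Call a face *noisy* if $|\varepsilon_\chi|>1/8$ for some test whose support comes within distance $R^{17}$ of it. There are at most $R^{3000}$ such tests. A face is therefore noisy with probability at most $R^{-10^5}$.

**Step 2: The correction.** Call a face *active* if some detection test centered there satisfies $|\langle\chi,Y_j\rangle|>1/2$. Form *components* by linking active faces at distance at most $3R^{11}$.

Consider each component of diameter at most $R^{12}$ that lies in the $R^7$-neighborhood of one of its subsets $B$ with $|B|\le100$. Choose the first such $B$, and let $\chi_B$ be its measurement test. At the first face of the component, place the integer nearest to $\langle\chi_B,Y_j\rangle$, rounding ties toward zero. This defines a face field $\hat n$, which is zero elsewhere and depends only on $Y_j$. Put
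$$Y_{j+1}=Y_j-\hat n,\qquad n'=n_j-\hat n.$$

We next decompose $n'$. Form *clusters* by linking charged faces at distance at most $R^{13}$. A cluster $\mathcal C$ is *resolved* if its diameter is at most $R^{14}$ and $n'$ sums to zero on its $R^6$-neighborhood $\mathcal C^+$. These neighborhoods are disjoint.

For each resolved cluster, move all charges of $n'$ in $\mathcal C^+$ to the first face of $\mathcal C$, where they cancel. Then move out of $\mathcal S$ all remaining charges within distance $R^{16}$ of its complement. These moves give
$$n'=n_{j+1}+\operatorname{curl}w_{j+1}.$$

Property (a) follows. Both new fields are odd and $R^{17}$-local. Since $|Y_j|\le11R$, we have $|n'|\le R^{24}$. At most $R^{33}$ of the paths cross any edge, so $|w_{j+1}|\le R^{57}$. This proves (b).

**Step 3: Failure probabilities.** We have $w_{j+1}(e)=0$ unless a face adjacent to $e$ is noisy or there is a charged face within distance $R^{17}$ of $e$. Hence
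$$\mathbb P(w_{j+1}(e)\ne0)\le2R^{-10^5}+R^{35-1000}\le R_{j+1}^{-12}.$$

Call $z$ *crowded* if its $R^{15}$-neighborhood contains 101 charged faces at mutual distances greater than $2R$. Charges at such faces are independent. The probability that $z$ is noisy or crowded is thus at most
$$R^{-10^5}+\big(R^{31-1000}\big)^{101}\le R_{j+1}^{-1000}.$$
To prove (c), it suffices to show that $n_{j+1}(z)=0$ when $z$ is neither. We may assume that $n'(z)\ne0$ and that $z$ is farther than $R^{16}$ from the complement of $\mathcal S$.

Every active face near $z$ is within $R^6$ of a charged face, because the noise is at most $1/8$. Hence $z\in\mathcal C^+$ for some cluster $\mathcal C$. The charged faces within distance $R^{15}$ of $z$ are covered by 100 balls of radius $2R$. Therefore
$$\operatorname{diam}\mathcal C\le R^{14},\qquad\sum_{\mathcal C}|n_j|\le2000R^3.$$

Every distance between faces of $\mathcal C$ is at most $4R$, or lies within $4R$ of one of $\binom{100}2=4950$ numbers. Each of these ranges meets at most two of the $10^4$ intervals $(r_i/2,r_{i+1}]$. So one interval contains no such distance. For that $i$, the cluster splits into *groups* of diameter at most $r_i/2$, at mutual distances greater than $r_{i+1}$.

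The $i$-th detection test at a face of a group measures its total charge with error at most $1/8$. A group with nonzero total therefore consists of active faces and lies in a single component.

Every component meeting $\mathcal C^+$ is contained in $\mathcal C^+$, since other clusters are more than $R^{13}$ away. The set $\mathcal C^+$ is covered by 100 sets of diameter at most $3R^6$. Each such component thus has diameter at most $R^{12}$ and admits a set $B$ as in Step 2.

Its measurement test equals one on that component and vanishes on all other components and clusters. The groups with zero total contribute together at most
$$2000R^3\cdot R^6\cdot R^{-10}\le1/8.$$
Rounding therefore recovers exactly the total charge of the groups with nonzero total in that component. Summing over components shows that $\hat n$ and $n_j$ have the same sum on $\mathcal C^+$. The cluster is resolved, so $n_{j+1}(z)=0$. This closes the induction.

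**Step 4: Termination.** Once $R_j^{16}\ge L$, all remaining charges are moved out of $\mathcal S$, so $n_{j+1}=0$. Put $w=w_1+\dots+w_{j+1}$. Property (a) gives the first assertion of the lemma.

For any $f$, the splitting into independent classes in Step 1 gives $\mathbb E\langle f,w_i\rangle^2\le R_i^{-7}\|f\|^2$. Since $\sum_{i\ge1}R_i^{-7/2}\le\sigma^2$, the triangle inequality in $L^2$ gives the second assertion. ∎
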